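# Easy Witnesses from Savings in Parallel Queries to NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that, for every $\gamma>0$, the answers to $n^\gamma$ parallel SAT queries of length $n$ can be computed in polynomial time with one query fewer, to any oracle. We show that then, for every $\varepsilon>0$, satisfiable circuits have solutions with nondeterministic descriptions of $n^\varepsilon$ bits, and NP lies in deterministic time $2^{n^\varepsilon}$. We deduce an exact characterization of when $n^\varepsilon$ queries to NP suffice, for every $\varepsilon$, to learn a circuit from a given list by membership queries.

## 1 Results

This note is about obtaining witnesses deterministically from a weak ability to answer parallel decision queries.

Balcázar and Buhrman [BB95] proved that Kolmogorov-easy circuit expressions are learnable from membership queries in polynomial time exactly when NE search problems are solvable in linear exponential time. They also proved that a learner with non-adaptive access to NP would make this condition equivalent to E=NE. Relative to some oracle, that equivalence fails [IT89].

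The obstacle is a general one. Prefix search is adaptive, and the known non-adaptive search [VV86] needs either random bits or circuit lower bounds [KM02]. Assumptions that make parallel queries cheap therefore tend to give only randomized algorithms. We overcome the obstacle for one such assumption. It concerns all formulas, and we do not settle whether E=NE alone makes NE search easy.

Say that *$k(n)$ queries can be answered with $k'(n)$* if there is a polynomial-time function Dec with the following property. For all large $n$ and all formulas $\phi_1,\dots,\phi_{k(n)}$ of length at most $n$, some string $a$ of length $k'(n)$ makes $\mathrm{Dec}(1^n,\phi_1,\dots,\phi_{k(n)},a)$ equal to their vector of SAT answers. This amounts to computing the vector with $k'(n)$ adaptive queries to some oracle.

*Hypothesis S* states that, for every rational $\gamma>0$, $\lceil n^\gamma\rceil$ queries can be answered with $\lceil n^\gamma\rceil-1$. Earlier work gives the following.

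**Theorem 1** *If S holds, then the polynomial hierarchy collapses, and SAT has randomized algorithms running in time $2^{n^\varepsilon}$ for every $\varepsilon>0$.*

The collapse is due to Amir, Beigel and Gasarch [ABG03]. The algorithms come from Sivakumar's method [Siv99] combined with [VV86]; Ben Daniel [Ben26] develops that method for polylogarithmically many queries.

The deterministic algorithms for SAT that we know of require savings on a much smaller scale. Saving one query out of $c\log n$, with $c<1$, gives P=NP [AA96, BKS95, Ogi95]. Replacing polynomially many parallel queries by $O(\log n)$ gives subexponential algorithms [JT95, BFT97]. In those cases all oracle answers can be tried in polynomial time, whereas under S there are $2^{\lceil n^\gamma\rceil-1}$ of them.

Our main theorem needs a little notation. A *program* $\pi$ is a nondeterministic machine together with a time bound, its *clock*, written in binary. Let $\mathrm{Out}(\pi,y)$ be the set of its outputs along accepting paths on input $y$. Let $\mathrm{nK}^t(x|y)$ be the least length of a program with clock at most $t$ and $\mathrm{Out}(\pi,y)=\{x\}$. This is essentially the measure CND of [BFL02]. We write $\mathrm K^t$ for the deterministic version. Circuits may be nondeterministic unless we say otherwise, and a *solution* is an accepted input.

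**Theorem 2** *Assume S, and let $\varepsilon>0$.*

1. *There is a polynomial $p$ such that, for all large $n$, every satisfiable circuit $C$ of length at most $n$ has a solution $x$ with $\mathrm{nK}^{p(n)}(x|C)\le n^\varepsilon$.*
2. *Solutions can be found deterministically in time $O(2^{n^\varepsilon})$. In particular, $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.*

The proof follows, cell by cell, a computation that diagonalizes against short programs. At each cell we use the computation so far to generate hash functions, and try to isolate a prefix of a solution. If this never works, the computation has a succinct probabilistic proof. If moreover all solutions are hard to describe, any of them can replace the verifier's coins. The diagonal string then has a short program, which is absurd.

Using a hard witness in place of coins is due to Impagliazzo, Kabanets and Wigderson [IKW02]. Induction along a sequence of generators comes from [IW01], and its instance-wise form from [CT21, MM23]. Incrementally built probabilistic proofs appear in [NPR19]. The additional difficulty here is that the succinct proof contains NP queries, about which a prover could lie. Hypothesis S bounds the number of his options, and parallel repetition defeats all of them.

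We use five published results.

* **Strong extractors** [GUV09, RSW06]. There is a function $\mathrm{Ext}_k(x,\sigma)\in\{0,1\}^k$, for $|x|=m$ and $|\sigma|=O(\log(m+k))$, computable in time $\mathrm{poly}(m,k)$, with the following property. If $Z$ contains at most half of all pairs $(\sigma,z)$, then at most $2^{O(k+\log m)}$ strings $x$ satisfy $(\sigma,\mathrm{Ext}_k(x,\sigma))\in Z$ for every $\sigma$.
* **List decoding** [Sud97]. Given $P$ distinct pairs over a finite field $F$, all univariate polynomials of degree at most $d$ through more than $2\sqrt{dP}$ of them can be listed deterministically in time $\mathrm{poly}(|F|,d)$.
* **Local decoding** [STV01]. Let $f:\mathbb F_q^v\to\mathbb F_q$ have total degree at most $d$. If $g$ agrees with $f$ on a fraction $c_0\sqrt{d/q}$ of the points, for a suitable constant $c_0$, then $f$ has a deterministic circuit of size $\mathrm{poly}(v,q)$ with gates for $g$.
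* **Low-degree testing** [RS96]. For prime $q>d+1$, there is a test with $d+2$ non-adaptive queries that accepts every polynomial over $\mathbb F_q$ of total degree at most $d$. It rejects a function at distance $\eta$ from these with probability $\Omega(\min(\eta,d^{-2}))$.
* **Parallel repetition** [Rao11]. Consider a two-player game in which, given both questions, each answer of the first player leaves at most one winning answer for the second. If its value is at most $1-\eta$, then its $R$-fold parallel repetition has value $2^{-\Omega(\eta^2R)}$.

We also use the standard census argument. A program that is told how many of some NP queries are positive obtains all the answers, by guessing that many positive queries and their witnesses.

The first lemma is the fingerprinting argument of [BFL02].

**Lemma 3** *Let $r$, $|\pi|$, $|y|$ and the clock of $\pi$ be at most $t$. If $|\mathrm{Out}(\pi,y)|\le2^r$, then every $x\in\mathrm{Out}(\pi,y)$ has $\mathrm{nK}^{\mathrm{poly}(t)}(x|y)=O(|\pi|+r+\log t)$.*

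*Proof:* Read the outputs as integers. The difference between $x$ and any other output has $O(t)$ prime divisors, so one of the first $O(t2^r)$ primes divides none of these differences. Run $\pi$, and accept only if the output has the same residue as $x$ modulo that prime. $\square$

Hypothesis S enters through the next two lemmas. In both, $m$, $|\pi|$, $|y|$ and the clock of $\pi$ are at most $t$, which is large and given in unary. The first uses extractors for list recovery, as in [TZ04]. Its size bound holds even for programs with many outputs.

**Lemma 4** *Assume S, and let $\varepsilon>0$. There are sets $\mathrm{Cov}(\pi,y)\subseteq\{0,1\}^m$, each of size at most $2^{t^\varepsilon}$, whose membership problem is in NP. If $\mathrm{Out}(\pi,y)=\{x\}$ and $|x|=m$, then $x\in\mathrm{Cov}(\pi,y)$.*

*Proof:* For $k\le t$, let the formula $\phi_{\sigma,i}$ express that some $m$-bit string $x'\in\mathrm{Out}(\pi,y)$ makes the $i$-th bit of $\mathrm{Ext}_k(x',\sigma)$ equal to 1. Its length is at most $n=t^b$, for an absolute integer $b$. We may take $\varepsilon<1$ rational. Apply S with $\gamma=\varepsilon/2b$, so that $k=\lceil t^{\varepsilon/2}\rceil$.

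Put $x$ in $\mathrm{Cov}(\pi,y)$ if for every $\sigma$ there is $a\in\{0,1\}^{k-1}$ with
$$\mathrm{Dec}(1^n,\phi_{\sigma,1},\dots,\phi_{\sigma,k},a)=\mathrm{Ext}_k(x,\sigma).$$
There are polynomially many $\sigma$, so this is an NP condition, and a unique output satisfies it. For each $\sigma$, the left side takes at most half of all $k$-bit values. Hence at most $2^{O(k+\log t)}\le 2^{t^\varepsilon}$ strings qualify. $\square$

The second is Sivakumar's argument [Siv99], with our parameters.

**Lemma 5** *Assume S, and let $\varepsilon>0$. From $\pi,y,m,t$ one can compute deterministically, in time $2^{t^\varepsilon}$, a list that contains $x$ whenever $\mathrm{Out}(\pi,y)=\{x\}$ and $|x|=m$.*

*Proof:* Again take $\varepsilon<1$ rational and $k=\lceil t^{\varepsilon/2}\rceil$. Let $F$ be the field with $2^{32k}$ elements, and let $P_x$ be the polynomial whose coefficients are the bits of $x$. For $u\in F$, the $32k$ bits of $P_x(u)$ are the SAT answers to formulas built from $\pi,y,u$. These have length at most $t^b$, for an absolute $b$.

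By S, for any $k$ of these bits we can list at most $2^{k-1}$ patterns, including the true one. Let $V_u\subseteq F$ be the set of values consistent with all these lists. It shatters no $k$ coordinates, so Sauer's lemma gives $|V_u|\le(32e)^k\le|F|^{1/3}$.

There are thus at most $|F|^{4/3}$ pairs $(u,v)$ with $v\in V_u$, and $P_x$ passes through $|F|$ of them. List decoding recovers it. The total time is $2^{O(k)}$. $\square$

The generator that we need is that of [NW94, STV01].

**Lemma 6** *There is a constant $c_1$ such that the following holds for large $\ell$. Let $q$ be the least prime above $\ell^{60}$, and let $E=(\ell^4+1)^2$. Let $f$ be a polynomial over $\mathbb F_q$ in $v\le8\ell$ variables, of total degree at most $\ell^2$. There is a map $G^f$ from seeds of $O(\ell^2\log^2\ell)$ bits to $\{0,1\}^E$, uniformly computable in time $\mathrm{poly}(\ell)$ with oracle $f$. If a predicate $D$ accepts at least $1/8$ of $\{0,1\}^E$ but no output of $G^f$, then $f$ has a deterministic circuit of size $\ell^{c_1}$ with $D$-gates.*

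*Proof:* Name points by strings $z$ of $\lceil v\log q\rceil$ bits, read modulo $q^v$. Each point has one or two names. Let $G^f$ be the Nisan–Wigderson generator for the function sending $(z,r)$ to the inner product modulo 2 of $r$ with the bits of $f(z)$. Its seed length is quadratic in $|z|+|r|$.

From $D$, the reconstruction of [NW94] gives a circuit of size $\mathrm{poly}(\ell)$ that predicts this function with advantage $\eta=1/8E$. For at least a fraction $\eta$ of the names $z$, the advantage over $r$ is at least $\eta/2$. By Parseval's identity, $f(z)$ is then among at most $\eta^{-2}$ candidates, which exhaustive search finds in time $\mathrm{poly}(q)$.

Fix the best position in the candidate list, and the better choice between first and last names. This computes $f$ on a fraction $\eta^3/2=\Omega(\ell^{-24})$ of the points. Since $\sqrt{\ell^2/q}\le\ell^{-29}$, local decoding applies. $\square$

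Most of the work lies in the following lemma.

**Lemma 7** *Assume S. There is a constant $c\ge5$ such that for every $\gamma>0$ there is a polynomial $p$ with the following property. For all large $n$ and all integers $\ell$ with $n^\gamma\le\ell\le n$, every satisfiable circuit $C$ of length at most $n$ has either*

*(a) a solution $x$ with $\mathrm{nK}^{p(n)}(x|C)\le\ell^c$, or*

*(b) a solution with a prefix $x'$ of length $\ell^4$ such that $\mathrm{nK}^{p(n)}(x'|C)\le\ell^3$.*

*Proof:* Suppose that both fail, for $c$ and $p$ large enough for the bounds below. Then $C$ has at least $\ell^4$ inputs.

We study the computation of a one-tape deterministic machine $M$, whose description has at most $\log n$ bits and which is chosen at the end. Exponents in $\ell^{O(1)}$ are absolute. Bounds written $\mathrm{poly}(n)$ may depend on $\gamma$, but never on $M$. Take $q$ and $E$ as in Lemma 6.

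*The isolation predicate.* Read $r\in\{0,1\}^E$ as a sequence of $\ell^4+1$ affine equations modulo 2 in $\ell^4$ unknowns. Let $X$ be the set of $\ell^4$-bit prefixes of solutions of $C$. Put $D(r)=1$ if, for some $i$, exactly one element of $X$ satisfies the first $i$ equations. One round of parallel NP queries evaluates $D$.

As in [VV86], take $i=\lceil\log|X|\rceil+1$, so that $\mu=|X|2^{-i}$ lies in $(1/4,1/2]$. By pairwise independence, $D$ accepts a fraction at least $\mu-\mu^2\ge3/16$ of all strings.

Call a polynomial *easy* if it has a circuit of size $\ell^{c_1}$ with $D$-gates.

*The polynomials.* Assume that $M$, on input $(C,1^n,\ell)$, halts within $2^{\ell-1}$ steps and leaves an $\ell$-bit output at the start of its tape. Write the computation as a $2^\ell\times2^\ell$ table, repeating the last configuration as needed. Number the cells row by row with $2\ell$-bit integers.

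Identify the symbols of the table with elements of $\mathbb F_q$, the blank being 0. We take the description of $M$ to include the local rule of the table, so there are at most $\log n$ symbols. Each cell below the first row is obtained from the three cells above it, with columns taken cyclically, by a polynomial $\Lambda$ of individual degree less than $\log n$.

Let $\tau_0=2^\ell-1$ be the last cell of the first row. For $\tau\ge\tau_0$, let $T_\tau$ be the multilinear extension of the table with all cells after $\tau$ set to 0. The polynomial $B=T_{\tau_0}$ can be evaluated in time $\mathrm{poly}(n)$, since only $O(n)$ cells of the first row are nonzero.

Let $\nu=6\ell$, and write $z=(z^1,z^2,z^3)$ for $\nu$ variables in three blocks of $2\ell$. Let $W_\tau(u,z)$ be the multilinear extension of the predicate "$\tau_0<u\le\tau$, and $z^1,z^2,z^3$ are the cells above $u$". A read-once branching program of constant width decides this predicate, reading the four numbers together from their low bits. So $W_\tau$ can be evaluated in time $\mathrm{poly}(\ell)$ as a product of small matrices.

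For $0\le j\le\nu$, define
$$S_{\tau,j}(u,z_1,\dots,z_j)=\sum_{z_{j+1},\dots,z_\nu\in\{0,1\}}W_\tau(u,z)\,\Lambda\big(T_\tau(z^1),T_\tau(z^2),T_\tau(z^3)\big).$$
These polynomials have at most $8\ell$ variables and total degree at most $\ell^2$. All $S_{\tau_0,j}$ are zero. We record two further facts.

First, $T_\tau$ is the unique polynomial $g$ satisfying
$$g(u)=B(u)+\sum_{z\in\{0,1\}^\nu}W_\tau(u,z)\,\Lambda\big(g(z^1),g(z^2),g(z^3)\big).\tag{1}$$
Indeed, the right side is multilinear in $u$, and induction on the rows determines its Boolean values. In particular, $T_\tau=B+S_{\tau,0}$.

Second, for $\tau>\tau_0$ we have $T_\tau=T_{\tau-1}+s_\tau I_\tau$. Here $s_\tau$ is the symbol in cell $\tau$, and $I_\tau$ is the multilinear extension of the indicator of that cell.

*A test for claims.* A *claim* is an assertion $S_{\tau,j}(u,z_1,\dots,z_j)=e$ with $\tau>\tau_0$, accompanied by the correct symbol $s_\tau$. It takes $O(\ell\log\ell)$ bits. The symbol is never checked; every program that we build will have the correct one written into it.

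The *support* of the claim consists of the polynomials $S_{\tau-1,i}$ for all $i$, and $S_{\tau,i}$ for $i>j$. Following [BFL91], we test the claim given oracles that purport to be its support.

1. Let $T$ be $B$ plus the oracle for $S_{\tau-1,0}$. Apply the low-degree test to $T$, with degree $2\ell$, a total of $\ell^3$ times. Except with probability $o(1)$, this rejects unless $T$ is $\ell^{-2}$-close to a polynomial $g$ of degree at most $2\ell$. In that case any value of $g$ can be read, with error $O(1/\ell)$, by interpolation on a random line.
2. Check equation (1) for $g$ and $\tau-1$ at a random point. Use the sum-check protocol, with the oracles for the $S_{\tau-1,i}$.
3. Check the claimed sum, with $g+s_\tau I_\tau$ in place of $T_\tau$. Use the sum-check protocol, with the oracles for the $S_{\tau,i}$, $i>j$.

The sum-check protocol [LFKN92] is run as follows. In round $i$, interpolate a univariate polynomial $h_i$ from $\ell^2+1$ values of the $i$-th oracle, varying only its last argument. Check that $h_i(0)+h_i(1)$ equals the current value. Then choose $z_i$ at random, and make $h_i(z_i)$ the current value. At the end, compare the current value with the summand, using three values of $g$.

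A true claim is always accepted when the oracles are its support. Consider a false claim and arbitrary oracles for which $g$ exists. Only seven values of $g$ are read, and all are correct with probability $1-o(1)$. The summands have individual degree at most $\ell^2$, so a wrong sum survives with probability at most $\nu\ell^2/q$.

If $g\ne T_{\tau-1}$, then (1) fails at all but a fraction $2\ell/q$ of the points, and step 2 almost always checks a wrong sum. If $g=T_{\tau-1}$, then step 3 checks a wrong sum. Hence a false claim is accepted with probability at most $1/2$, whatever the oracles.

The test runs in time $\mathrm{poly}(n)$. It makes $\ell^{O(1)}$ random choices and at most $\ell^5$ non-adaptive queries. By padding, we take the number of queries to be exactly $\ell^5$.

*Removing the oracles.* Turn the test into a game. The first player receives the random choices and answers all the queries. The second receives one of these queries, chosen at random, and answers it. They win if the test accepts the first player's answers and the two players agree.

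A strategy for the second player defines oracles. So, for a false claim, the game has value at most $1-1/(2\ell^5)$. Put $H=\ell^{c_1+3}$ and repeat the game $R=\ell^{11}H$ times in parallel. The value drops to $2^{-\Omega(\ell H)}$.

Let $Q_1,Q_2$ be the lists of questions to the two players. Suppose that every polynomial in the support is easy. Then the honest answers to $Q_i$ are the unique output, on input $(C,Q_i)$, of a program of length at most $H$.

To see this, let the program contain the $O(\ell)$ circuits and evaluate each on all relevant points simultaneously, one gate at a time. A $D$-gate requires one round of parallel NP queries, and the program contains the census for that round. A census takes $O(\log n)\le\ell$ bits, so the total length is $O(\ell^{c_1+2})\le H$. The clock and all lengths involved are bounded by some $t_0=n^{O(1)}$.

Apply Lemma 4 with $t=t_0$, choosing $\varepsilon$ so that $t_0^\varepsilon\le n^\gamma\le\ell$. Say that a claim *passes* for given random choices of the repeated game if there exist programs $\pi_1,\pi_2$, of length at most $H$ and clock at most $t_0$, and winning answer strings
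$$A_1\in\mathrm{Cov}(\pi_1,(C,Q_1)),\qquad A_2\in\mathrm{Cov}(\pi_2,(C,Q_2)).$$
Passing can be verified nondeterministically in time $\mathrm{poly}(n)$. A true claim with easy support always passes.

Now take a false claim, with no assumption on its support. A program $\pi$ and an integer $a\le2^\ell$ define a strategy for player $i$: answer with the $a$-th element of $\mathrm{Cov}(\pi,(C,Q_i))$, or with a default string if there is none. This strategy depends only on that player's questions.

There are at most $2^{2(H+1+\ell)}$ pairs of such strategies. Whenever the claim passes, one of these pairs wins. So it passes with probability at most
$$2^{2(H+1+\ell)}\cdot2^{-\Omega(\ell H)}\le 1/4.$$

Encode the random choices by strings of $\rho=\ell^{O(1)}$ bits, reduced modulo the number of possible choices. This at most doubles probabilities. Thus a false claim passes for at most half of these strings.

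*Removing the coins.* Say that $x$ *certifies* a claim if $x$ is a solution of $C$ and the claim passes for $\mathrm{Ext}_\rho(x,\sigma)$, for every $\sigma$. This too can be verified nondeterministically in time $\mathrm{poly}(n)$. Every solution certifies every true claim with easy support.

By the extractor property, at most $2^{O(\rho+\log n)}$ strings certify a given false claim. These strings are exactly the outputs, on input $C$, of a program containing the claim, $n$, $\ell$ and $M$. If there were any, Lemma 3 would give a solution with $\mathrm{nK}^{\mathrm{poly}(n)}(x|C)\le\ell^{O(1)}$, and (a) would hold. Therefore no false claim is certified.

*The induction.* We show that every $S_{\tau,j}$ is easy, taking $\tau$ in increasing order and, for each $\tau$, taking $j$ in decreasing order. The case $\tau=\tau_0$ is trivial.

When we reach $f=S_{\tau,j}$, all claims about $f$ have easy support. Given $\tau,s_\tau,j,n,\ell$ and $M$, a nondeterministic procedure evaluates $f$ at any point by guessing the value and a certificate for the resulting claim. Some path succeeds, and every successful path gives the right value. The running time is one fixed $\mathrm{poly}(n)$, the same at every stage, because the procedure does not call those of earlier stages.

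Suppose that $D$ accepts $G^f(w)$ for some seed $w$, the first $i$ equations isolating $x'\in X$. A program with the above data, together with $w$ and $i$, can compute $G^f(w)$. It then guesses a solution whose prefix satisfies those equations, and outputs the prefix. Its only output is $x'$, and its length is $O(\ell^2\log^2\ell)\le\ell^3$. This would give (b).

Hence $D$ accepts no output of $G^f$. By Lemma 6, $f$ is easy, which completes the induction.

*The contradiction.* Let $\tau$ be the last cell of the table. The procedure above evaluates $T_\tau=B+S_{\tau,0}$, and so it can read the output $h$ of $M$. This $\tau$ is determined by $\ell$, so
$$\mathrm{nK}^{t_1(n)}(h|C)=O(\log n)\le\sqrt\ell,\tag{2}$$
where the polynomial $t_1\ge n$ does not depend on $M$.

Now choose $M$. Take the algorithm of Lemma 5, with $\varepsilon$ so small that $t_1(n)^\varepsilon\le n^{\gamma/2}\le\sqrt\ell$. The machine $M$ runs it with $y=C$, $m=\ell$ and $t=t_1(n)$, on every program of length at most $\sqrt\ell$ and clock at most $t_1(n)$. It outputs the first $\ell$-bit string that appears in none of the lists.

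The running time and the number of listed strings are both $2^{O(\sqrt\ell)}$. So this fixed machine meets our requirements for large $n$. Its output violates (2). $\square$

Applying the lemma to successive prefixes compresses a whole solution.

**Lemma 8** *Assume S. There is $\delta\in(0,1)$ such that, for every $\gamma>0$ and all large $n$, every satisfiable circuit $C$ of length at most $n$ with $m\ge n^\gamma$ inputs has a solution $x$ with $\mathrm{nK}^{\mathrm{poly}(n)}(x|C)\le m^{1-\delta}$. The polynomial depends on $\gamma$.*

*Proof:* Put $\ell=\lfloor m^{1/(2c)}\rfloor$. Apply Lemma 7, with length bound $n^2$ and exponent $\gamma/(6c)$. In case (b), substitute the prefix into the circuit and repeat, keeping the same $\ell$. After at most $m/\ell^4$ repetitions, case (a) occurs and supplies the remaining bits.

Run the resulting programs in sequence, each on the circuit left by its predecessors. Together they have a single output, which is a solution of $C$. The total length is
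$$O\big((m/\ell^4)\,\ell^3+\ell^c+\log n\big)=O(m/\ell+\sqrt m).$$
So $\delta=1/(4c)$ suffices. $\square$

*Proof of Theorem 2:* Let $P(\beta)$ be part 1 with $\varepsilon=\beta$. Clearly $P(2)$ holds. It is enough to show that $P(\beta)$ implies $P((1-\delta/2)\beta)$, since finitely many such steps reach any positive exponent.

Let $p$ be the polynomial in $P(\beta)$. Use Lemma 4 with $t$ a sufficiently large polynomial in $n$, and with covers of size at most $2^{n^{\beta/2}}$. Given $C$, construct a circuit $C'$ whose $\lceil n^\beta\rceil+1$ inputs encode a program $\pi$ of length at most $n^\beta$. It accepts if the clock of $\pi$ is at most $p(n)$ and $\mathrm{Cov}(\pi,C)$ contains a solution of $C$.

The circuit $C'$ is computable in polynomial time, and it is satisfiable by $P(\beta)$. By Lemma 8, it accepts some $\pi$ with
$$\mathrm{nK}^{\mathrm{poly}(n)}(\pi|C)=O(n^{(1-\delta)\beta}).$$

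This $\pi$ may have many outputs, but its cover is still small. Consider the program that computes $\pi$ and then guesses a solution of $C$ in $\mathrm{Cov}(\pi,C)$. It has between 1 and $2^{n^{\beta/2}}$ outputs. By Lemma 3, each has a description with a polynomial clock and length
$$O(n^{(1-\delta)\beta}+n^{\beta/2})\le n^{(1-\delta/2)\beta}.$$
This proves part 1.

For part 2, use part 1 with exponent $\varepsilon/2$. Apply Lemma 5 to every program within the resulting length and clock bounds, allowing time $2^{n^{\varepsilon/2}}$ for each. Some list contains a solution. We may first turn the guesses of $C$ into inputs, so that every candidate can be checked deterministically. $\square$

What happens when the saving is polynomial rather than a single query? Then the descriptions can be made deterministic, and the implication can be reversed.

To include learning in the statement, let a learner receive a list of deterministic circuits on the same inputs, of total length $n$. It has membership queries to one of them, and must output an equivalent circuit. Kolmogorov-easy expressions can be listed in polynomial time, so this is the problem of [BBH95, BB95] with arbitrary side information allowed.

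**Theorem 9** *The following are equivalent.*

1. *There is $\alpha>0$ such that, for every rational $\gamma>0$, $k=\lceil n^\gamma\rceil$ queries can be answered with $\lceil k^{1-\alpha}\rceil$.*
2. *For every $\varepsilon>0$, every function computable in polynomial time with non-adaptive NP queries is computable in polynomial time with $O(n^\varepsilon)$ adaptive NP queries.*
3. *For every $\varepsilon>0$, solutions of satisfiable deterministic circuits can be found in polynomial time with $O(n^\varepsilon)$ NP queries.*
4. *For every $\varepsilon>0$, a circuit from a given list can be learned in polynomial time with membership queries and $O(n^\varepsilon)$ NP queries.*

*Proof:* Assume 1, with $\alpha<1$ rational. Then S holds. Let $P'(\beta)$ say that, for some polynomial time bound and all large $n$, every satisfiable deterministic circuit $C$ of length at most $n$ has a solution with $\mathrm K^{\mathrm{poly}(n)}(x|C)\le n^\beta$. Again $P'(2)$ is trivial.

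Assume $P'(\beta)$ with $\beta$ rational, and put $k=\lceil n^\beta\rceil$. Let $C'$ accept the $(k+1)$-bit encodings of deterministic programs that print a solution of $C$ within the time bound. By Theorem 2, some solution $x'$ of $C'$ is the unique output of a program $\pi$ with a polynomial clock and length at most $n^{\beta/2}$.

The first $k$ bits of $x'$ are the SAT answers to formulas built from $\pi$ and $C$, of length at most $n^b$ for some integer $b$. Apply 1 to them, with length bound $n^b$ and $\gamma=\beta/b$. Then $\pi$, the string given to Dec, and the last bit of $x'$ determine a solution of $C$ in deterministic polynomial time.

This description has length $O(n^{\beta/2}+k^{1-\alpha})$, which proves $P'((1-\alpha/2)\beta)$. Hence $P'(\varepsilon)$ holds for every $\varepsilon>0$. Prefix search for the short program gives 3.

Assume 3. Given a batch of NP queries, find their census with $O(\log n)$ queries. One search instance then asks for that many positive queries with witnesses, and any solution reveals all the answers. This gives 2. In turn, 2 gives 1 with $\alpha=1/2$, by taking $\varepsilon$ small in terms of $\gamma$.

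The same census argument shows that 3 implies 4. One search instance yields a distinguishing input for every inequivalent pair in the list. Ask membership queries on these inputs, and output a circuit from the list that is consistent with the answers.

Finally, assume 4. We use the argument of [BB95]. Given a satisfiable $C$, run the learner on the list consisting of $C$ and the zero circuit, answering every membership query negatively. Unless it queries a solution of $C$, this run is valid for both targets, and its output is wrong for one of them. So one of its queries is a solution, and 3 follows. $\square$
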